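\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\arcq}{ARC\(_q\)}
\newcommand{\Se}{\mathcal{S}(\epsilon)}
\newcommand{\Un}{\mathcal{U}}
\newcommand{\flow}{f_{\mathrm{low}}}
\newcommand{\amin}{\alpha_{\min}}
\newcommand{\amax}{\alpha_{\max}}

\title[A short complexity proof for inexact ARC]{A short complexity proof for inexact adaptive cubic regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  Dussault and Orban showed that adaptive cubic regularization reaches a gradient norm below \(\epsilon\) in \(O(\epsilon^{-3/2})\) iterations when the shifted Newton equations are solved inexactly and the shift is correct only up to a constant factor.
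  We give a shorter proof, with the same hypotheses and the same constants.
  Cauchy's mean value theorem turns the acceptance ratio into a ratio of slopes, so that no Taylor bound on function values is needed.
  A potential with no parameter to tune then counts accepted and rejected steps together.
  It also yields a bound in which the logarithmic factor of the original becomes an additive term.
  The original bound on the total number of iterations needs a correction for loose tolerances, which we supply and justify with an example.
\end{abstract}

\maketitle

\section{Introduction}

Our subject is the cost of finding a nearly stationary point of
\begin{equation}
  \min_{x \in \R^n} \ f(x)
\end{equation}
when \(f : \R^n \to \R\) has a Lipschitz continuous Hessian.

Cubic regularization goes back to Griewank~\cite{griewank}.
Nesterov and Polyak~\cite{np} proved that it achieves \(\|\nabla f(x)\| < \epsilon\) in \(O(\epsilon^{-3/2})\) iterations, and Cartis, Gould and Toint~\cite{cgt1,cgt2} obtained that order for an adaptive method with inexact steps, known as ARC\@.
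At an iterate \(x_k\), such methods work with the models
\begin{equation}
  q_k(d) = f(x_k) + \nabla f(x_k)^T d + \tfrac12 d^T \nabla^2 f(x_k) d,
  \qquad
  c_k(d) = q_k(d) + \frac{\|d\|^3}{3\alpha_k}.
\end{equation}
The variant \arcq{} of Dussault~\cite{dussault} draws its step from \(c_k\) and judges it against \(q_k\).
Dussault and Orban~\cite{do} make it scalable by solving shifted Newton equations inexactly on a fixed grid of shifts.
Their main result, \cite[Theorem~2.4]{do}, is that the order \(\epsilon^{-3/2}\) survives both approximations.
Our numbering and comments refer to that preprint; we have not compared it with the journal version~\cite{dmo}.

The simplest complete analysis of an adaptive method of this kind that we know is that of Birgin et al.~\cite{bgmst}, which is reproduced in~\cite{cgt3}.
It starts from two Taylor bounds, one on values and one on gradients.
Four lemmas then bound the model decrease, the regularization parameter, the step length, and the number of rejected steps in terms of the number of accepted ones.
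A telescoping sum concludes.
The proof in~\cite{do} has the same ingredients, and Curtis, Robinson and Samadi~\cite{crs} follow a similar plan for a related class of inexact steps.
Curtis and Scheinberg~\cite[\S4.3]{cs}, building on~\cite{bcms}, take the local estimates as given and count all iterations at once with the potential
\(\nu (f(x_k) - \inf f) + (1-\nu) \alpha_k \|\nabla f(x_k)\|^{3/2}\).
The weight \(\nu\) must be tuned to the update rule, and the resulting bound involves \(\|\nabla f(x_0)\|\).

In this paper, we shorten both halves of the argument.
In the local half, we compare the gradients of \(f\) and \(q_k\) along the step and read off what we need at three points: a mean value point, the end point and the midpoint.
The error \(f(x_k + d) - q_k(d)\) is never estimated.
In the global half, we use the potential
\[
  \frac{f(x_k) - \flow}{C \epsilon^{3/2}} + \log \frac{\alpha_k}{\amin},
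\]
in which \(\flow\), \(C\) and \(\amin\) are the constants that already appear in the theorem.
Its decrease comes down to \(\tau - \log \tau \ge 1\).
There is no weight to choose and no separate counting lemma.

The idea of a potential that decreases at rejected steps too is taken from~\cite{bcms,cs}, and a term \(\log \alpha_k\) occurs in~\cite[\S4.4]{cs} for a line search on strongly convex functions.
Following the logarithm of the regularization parameter is also the basis of the counts in~\cite{cgt2,bgmst}.
What we add is the treatment of the acceptance ratio, and the observation that an accepted step pays for any increase of \(\alpha_k\) out of a surplus of decrease that the usual proof discards.

Section~\ref{sec:arcq} states the algorithm and proves the complexity bound, using only elementary calculus.
It also explains why one inequality of~\cite{do} must be amended for loose tolerances.
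Section~\ref{sec:ext} records two variants covered by the same proof.

\subsection*{Notation}

Norms are Euclidean, logarithms are natural, and \(|\mathcal{A}|\) is the number of elements of a set \(\mathcal{A}\).

\section{The \arcq{} algorithm}
\label{sec:arcq}

Algorithm~\ref{alg:arcq} is the method of~\cite{do} with its stopping test made explicit.

\begin{algorithm}[htbp]
  \caption{\arcq{} with inexact steps.}
  \label{alg:arcq}
  \begin{algorithmic}[1]
    \State Choose \(x_0 \in \R^n\), \(\alpha_0 > 0\), \(\epsilon > 0\), \(0 < \eta_1 < \eta_2 < 1\) and \(0 < \gamma_1 < 1 < \gamma_2\)
    \For{\(k = 0, 1, 2, \dots\)}
      \State stop if \(\|\nabla f(x_k)\| < \epsilon\)
      \State find an approximate minimizer \(d_k\) of \(c_k\) \Comment{see Section~\ref{sec:steps}}
      \State \(\rho_k = \bigl(f(x_k) - f(x_k + d_k)\bigr) / \bigl(q_k(0) - q_k(d_k)\bigr)\)
      \If{\(\rho_k < \eta_1\)} \Comment{unsuccessful}
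        \State \(x_{k+1} = x_k\) and \(\alpha_{k+1} = \gamma_1 \alpha_k\)
      \Else \Comment{successful}
        \State \(x_{k+1} = x_k + d_k\)
        \State \(\alpha_{k+1} = \gamma_2 \alpha_k\) if \(\rho_k > \eta_2\), and \(\alpha_{k+1} = \alpha_k\) otherwise
      \EndIf
    \EndFor
  \end{algorithmic}
\end{algorithm}

The hypotheses of \cite[Theorem~2.4]{do} are gathered in Assumptions~\ref{asm:f}--\ref{asm:resid}.

\begin{assumption}
  \label{asm:f}
  The function \(f\) is of class \(\mathcal{C}^2\), and \(\nabla^2 f\) is Lipschitz continuous on \(\R^n\) with constant \(L > 0\).
\end{assumption}

\begin{assumption}
  \label{asm:bounds}
  For some constants \(\flow\) and \(\amax\), every iterate satisfies \(f(x_k) \ge \flow\) and \(\alpha_k \le \amax\).
\end{assumption}

\subsection{Approximate steps}
\label{sec:steps}

A stationary point \(d\) of \(c_k\) solves the Newton equations with the Hessian shifted by \(\|d\| / \alpha_k\).
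The next two assumptions allow an error in the shift and a residual in the equations.

\begin{assumption}
  \label{asm:step}
  There is a constant \(\beta \ge 1\) such that each step \(d_k\) comes with a shift \(\lambda_k\) and a residual \(r_k\) for which
  \begin{subequations}
    \begin{gather}
      \nabla f(x_k) + (\nabla^2 f(x_k) + \lambda_k I) d_k = r_k, \qquad r_k^T d_k = 0,
      \label{eq:newton} \\
      d_k^T (\nabla^2 f(x_k) + \lambda_k I) d_k \ge 0,
      \label{eq:curv} \\
      \beta^{-1} \|d_k\| / \alpha_k \le \lambda_k \le \beta \|d_k\| / \alpha_k.
      \label{eq:shift}
    \end{gather}
  \end{subequations}
\end{assumption}

\begin{assumption}
  \label{asm:resid}
  There is a constant \(\xi > 0\) such that every residual satisfies \(\|r_k\| \le \xi \min(\|\nabla f(x_k)\|, \|d_k\|)^2\).
\end{assumption}

\subsection{Complexity analysis}

Let \(\Un\) be the set of unsuccessful iterations, and \(\Se\) the set of successful iterations \(k\) with \(\|\nabla f(x_{k+1})\| \ge \epsilon\).
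An iteration that belongs to neither set is the last one.
We keep the constants of~\cite{do},
\[
  \amin := \min\Bigl(\alpha_0, \frac{\gamma_1 (1 - \eta_2)}{2 \beta L}\Bigr),
  \quad
  \kappa_g := \Bigl(\frac{L}{2} + \frac{\beta}{\amin} + \xi\Bigr)^{-1/2},
  \quad
  C := \frac{\eta_1 \kappa_g^3}{2 \beta \amax}.
\]

One lemma contains the whole local analysis.

\begin{lemma}
  \label{lem:local}
  Under Assumptions~\ref{asm:f}--\ref{asm:resid},
  \begin{enumerate}
    \item[(a)] \(\alpha_k \ge \amin\) for all \(k\), and \(\alpha_{k+1} > 4 \amin\) for \(k \in \Un\);
    \item[(b)] \(f(x_k)\) is nonincreasing, and \(f(x_k) - f(x_{k+1}) \ge (\amax / \alpha_k) \, C \epsilon^{3/2}\) for \(k \in \Se\).
  \end{enumerate}
\end{lemma}

\begin{proof}
  Drop the index \(k\), and write \(g = \nabla f(x)\) and \(H = \nabla^2 f(x)\).
  We have \(d \ne 0\), since otherwise \(g = r = 0\).
  By~\eqref{eq:newton}, the gradient of \(q\) at \(td\) is
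  \[
    p(t) := g + t H d = (1 - t) g + t (r - \lambda d).
  \]
  Conditions \eqref{eq:newton} and~\eqref{eq:curv} give \(g^T d \le 0\).
  Hence, for \(0 < t \le 1\),
  \begin{gather}
    -p(t)^T d \ge t \lambda \|d\|^2 \ge \frac{t \|d\|^3}{\beta \alpha} > 0,
    \label{eq:slope} \\
    \|\nabla f(x + t d) - p(t)\|
      = \Bigl\| \int_0^t (\nabla^2 f(x + s d) - H) d \, \mathrm{d}s \Bigr\|
      \le \tfrac12 L t \|d\|^2.
    \label{eq:error}
  \end{gather}

  \emph{A mean value point.}
  Cauchy's mean value theorem, applied to \(f(x + td)\) and \(q(td)\), gives \(\rho = \nabla f(x + t d)^T d \,/\, p(t)^T d\) for some \(t \in (0, 1)\).
  By \eqref{eq:slope} and~\eqref{eq:error}, \(|1 - \rho| \le \frac12 \beta L \alpha\).
  If \(k \in \Un\), then \(1 - \rho > 1 - \eta_2\), so that \(\gamma_1 \alpha > 4 \amin\).
  No other iteration decreases \(\alpha\), and \(\alpha_0 \ge \amin\), which proves~(a).

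  \emph{The end point.}
  If \(k \in \Se\), then \eqref{eq:error} at \(t = 1\), \eqref{eq:shift}, (a) and Assumption~\ref{asm:resid} give
  \begin{equation}
    \label{eq:length}
    \epsilon \le \|\nabla f(x + d)\| \le \tfrac12 L \|d\|^2 + \lambda \|d\| + \|r\| \le \kappa_g^{-2} \|d\|^2.
  \end{equation}

  \emph{The midpoint.}
  Since \(q(0) - q(d) = -p(\frac12)^T d\), \eqref{eq:slope} shows that a successful iteration lowers \(f\) by at least \(\eta_1 \|d\|^3 / (2 \beta \alpha)\).
  With~\eqref{eq:length}, this proves~(b).
\end{proof}

It is customary to replace the factor \(\amax / \alpha_k\) in (b) with \(1\).
We keep it, because it is also the largest factor by which \(\alpha_k\) can grow.

\begin{theorem}[Complexity of \arcq]
  \label{thm:main}
  Let Assumptions~\ref{asm:f}--\ref{asm:resid} hold, and set
  \[
    N := \frac{f(x_0) - \flow}{C} \, \epsilon^{-3/2}.
  \]
  Algorithm~\ref{alg:arcq} stops after at most \(|\Se| + |\Un| + 1\) iterations, where
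  \begin{align}
    |\Se| & \le N,
    \label{eq:succ} \\
    |\Se| + |\Un| \log(1 / \gamma_1) & \le N + \log(\alpha_0 / \amin).
    \label{eq:sharp}
  \end{align}
  Moreover,
  \begin{equation}
    \label{eq:total}
    |\Se| + |\Un| \le \max(1, N) \Bigl( 1 + \frac{\log(\amin / \amax)}{\log \gamma_1} \Bigr).
  \end{equation}
\end{theorem}

\begin{proof}
  Both terms of
  \[
    \Phi_k := \frac{f(x_k) - \flow}{C \epsilon^{3/2}} + \log \frac{\alpha_k}{\amin}
  \]
  are nonnegative.
  An iteration in \(\Un\) lowers \(\Phi\) by \(\omega := \log(1 / \gamma_1)\).
  An iteration in \(\Se\) lowers the first term by at least \(\tau := \amax / \alpha_k \ge 1\) and raises the second by at most \(\log \tau\), so it lowers \(\Phi\) by at least \(\tau - \log \tau \ge 1\).
  Thus the run is finite and \(|\Se| + \omega |\Un| \le \Phi_0\), which is~\eqref{eq:sharp}.
  The first term alone starts at \(N\) and never increases, which gives~\eqref{eq:succ}.

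  For~\eqref{eq:total}, it remains to see that \(\omega |\Un| \le \max(1, N) A\), where \(A := \log(\amax / \amin)\).
  We may suppose that \(\Un \ne \emptyset\), so that \(A > \log 4 > 1\) by Lemma~\ref{lem:local}(a).
  If \(\Se = \emptyset\), then \(\amin \le \gamma_1^{|\Un|} \alpha_0\) and \(\omega |\Un| \le A\).
  Otherwise \(N \ge 1\), and \eqref{eq:sharp} gives \(\omega |\Un| \le N - 1 + A \le N A\).
\end{proof}

Inequalities \eqref{eq:succ} and~\eqref{eq:total} are the two assertions of \cite[Theorem~2.4]{do}, except that the second is printed there with \(N\) in place of \(\max(1, N)\).
The two versions differ only if \(N < 1\), and Section~\ref{sec:loose} shows that the printed one can then fail.
Lemma~\ref{lem:local} uses the stopping test only to ensure that \(\nabla f(x_k) \ne 0\).
Hence \eqref{eq:succ} also holds for a run that continues past the tolerance for as long as the gradient is nonzero.

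Inequality~\eqref{eq:sharp} does not appear in~\cite{do}.
If \(\gamma_1 \le 1/e\), as with the value \(\gamma_1 = 0.1\) used there, it bounds the total number of iterations by
\[
  1 + N + \log(\alpha_0 / \amin).
\]

A weaker condition on the residual affects only one line of the proof.

\begin{corollary}[Complexity with larger residuals]
  \label{cor:zeta}
  Let Assumptions~\ref{asm:f}--\ref{asm:step} hold, and let \(\|r_k\| \le \xi \min(\|\nabla f(x_k)\|, \|d_k\|)^{1 + \zeta}\) for all \(k\), where \(\xi > 0\) and \(0 < \zeta \le 1\).
  Then the conclusions of Theorem~\ref{thm:main} hold with
  \[
    N := \frac{2 \beta \amax (f(x_0) - \flow)}{\eta_1} \,
    \max\bigl( (\kappa_g^2 \epsilon)^{-3/2}, \, (\kappa_g^2 \epsilon)^{-3/(1 + \zeta)} \bigr).
  \]
\end{corollary}

\begin{proof}
  The last member of~\eqref{eq:length} becomes \(\kappa_g^{-2} \max(\|d\|^2, \|d\|^{1 + \zeta})\).
  Therefore \(\|d_k\| \ge \delta := \min((\kappa_g^2 \epsilon)^{1/2}, (\kappa_g^2 \epsilon)^{1/(1 + \zeta)})\) for \(k \in \Se\).
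  Both proofs now apply with \(\eta_1 \delta^3 / (2 \beta \amax)\) in place of \(C \epsilon^{3/2}\).
\end{proof}

This is the order \(\max(\epsilon^{-3/2}, \epsilon^{-3/(1 + \zeta)})\) of \cite[Corollary~2.1]{do}.
We do not reproduce the constant printed there, which is in error: it would drive the bound to zero as \(\xi \to \infty\), although increasing \(\xi\) only weakens the hypothesis.

\subsection{Loose tolerances}
\label{sec:loose}

The proof in~\cite{do} allows one string of unsuccessful iterations for each element of \(\Se\), but a run may contain \(|\Se| + 1\) such strings.
Theorem~\ref{thm:main} shows that the stated bound is nevertheless correct when \(N \ge 1\).
Some restriction of this kind is necessary, even for exact steps.

\begin{proposition}
  For any admissible \(\eta_1\), \(\eta_2\), \(\gamma_1\), \(\gamma_2\), \(\beta\) and \(\xi\), Theorem~\ref{thm:main} becomes false if \(\max(1, N)\) is replaced with \(N\) in~\eqref{eq:total}.
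\end{proposition}

\begin{proof}
  For \(\mu > 0\), let
  \[
    f(u, v) = \tfrac12 \mu^2 u^2 - \sin v,
    \quad
    x_0 = (1 / \mu, 0),
    \quad
    \alpha_0 = 9 / \eta_1^2,
    \quad
    \epsilon = \sqrt{\mu^2 + 1}.
  \]
  Then \(f(x_0) = \frac12\), the gradient \(\nabla f(x_0) = (\mu, -1)\) has norm \(\epsilon\), and we may take \(L = 1\) and \(\flow = -1\).
  Let \(d_k\) be a global minimizer of \(c_k\).
  Stationarity gives \eqref{eq:newton} and~\eqref{eq:shift} with \(r_k = 0\) and \(\lambda_k = \|d_k\| / \alpha_k > 0\).
  The inequality \(c_k(d_k) \le c_k(-d_k)\) gives \(\nabla f(x_k)^T d_k \le 0\), and hence~\eqref{eq:curv}.

  Comparing \(d_0\) with the step \((0, \sqrt{\alpha_0})\), we find
  \[
    q_0(0) - q_0(d_0) \ge c_0(0) - c_0(d_0) \ge \tfrac23 \sqrt{\alpha_0} = 2 / \eta_1.
  \]
  As \(f\) can decrease by at most \(\frac32\), we have \(\rho_0 \le \frac34 \eta_1\), and so \(|\Un| \ge 1\).

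  At any trial point computed from \(x_0\), the first component of \(\nabla f\) equals \(\mu \lambda_k / (\mu^2 + \lambda_k) \in (0, \mu)\) and the second lies in \([-1, 1]\).
  The first successful iteration therefore ends the run, and we may take \(\amax = \gamma_2 \alpha_0\).
  All the assumptions hold, and \(\amin\), \(\amax\) and \(C\) do not depend on \(\mu\).
  Thus \(N \to 0\) as \(\mu \to \infty\), while \(|\Un| \ge 1\).
\end{proof}

\section{Extensions}
\label{sec:ext}

\subsection{Inexact Hessians}

Suppose that a symmetric matrix \(B_k\) replaces \(\nabla^2 f(x_k)\) in \(q_k\), \eqref{eq:newton} and~\eqref{eq:curv}, and that, as in~\cite{cgt1,cgt2},
\begin{equation}
  \label{eq:hess}
  \|(\nabla^2 f(x_k) - B_k) d_k\| \le C_H \|d_k\|^2
\end{equation}
for some constant \(C_H\).
With \(p(t) = g + t B d\), inequality~\eqref{eq:slope} is unaffected, and the bound on \(\|\nabla f(x + td) - p(t)\|\) in~\eqref{eq:error} grows by \(C_H t \|d\|^2\).
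Theorem~\ref{thm:main} and Corollary~\ref{cor:zeta} therefore hold with \(L + 2 C_H\) in place of \(L\).
This includes Gauss--Newton models for least-squares problems whenever Assumption~\ref{asm:f} and~\eqref{eq:hess} hold.
We make no claim about the version of~\eqref{eq:hess} with exponent \(1 + \zeta < 2\) considered in~\cite[\S5]{do}.

\subsection{Other parameter updates}

After a successful iteration, we used only that \(\alpha_k \le \alpha_{k+1} \le \amax\).
The same bounds thus hold if each increase of \(\alpha_k\) is capped at a prescribed \(\amax \ge \alpha_0\), which enforces the second half of Assumption~\ref{asm:bounds}.
They hold even if \(\alpha_k\) is reset to \(\amax\) after every successful iteration.

\section*{Discussion}

The complexity of \arcq{} follows from the two inequalities \eqref{eq:slope}--\eqref{eq:error} and one potential.
The familiar lower bounds on the model decrease, on \(\alpha_k\) and on the step length are still present, but each is now a reading of those inequalities at one value of \(t\).
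Relative to~\cite{bgmst,do}, we dispense with the Taylor bound on function values and with the separate count of unsuccessful iterations.
Relative to~\cite{cs}, we dispense with the tuned weight and with the gradient term in the potential.

We have treated only the global first-order bound, and not the local convergence rate, which is a separate result of~\cite{do}.
Our constant \(N\) is that of~\cite{do} and grows like \(L^{3/2}\).
For an adaptive cubic method with a different acceptance test that attains the optimal dependence \(L^{1/2}\), see Fang, Marumo and Takeda~\cite{fmt}.

\end{document}
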